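# Hidden Cycles: How Deep Must a GNN Be to Recognize Quiver Mutation Classes?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph neural networks classify small quivers by mutation type almost perfectly, and they have guided the discovery of descriptions of mutation classes. We determine how well such a network can perform on large quivers, as a function of its depth, for the four infinite families $A$, $D$, $\tilde A$ and $\tilde D$. A constant number of layers resolves every distinction except one, between type $\tilde A$ and the Type IV quivers of type $D$. Resolving this distinction for all quivers on $n$ vertices takes $\Theta(n)$ layers. For uniformly random quivers, the critical depth is $(\log n)^{1/3}$. Below this scale, the best accuracy on a balanced test set is asymptotically at most $15/16$, a value attained at constant depth. Above it, the best accuracy tends to $1$. We find the exact limiting accuracy in between in terms of four-dimensional Brownian motion.

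## 1 Introduction

A neural network used in mathematical research is trained on small examples, while the theorem one hopes to extract concerns objects of every size. It is therefore useful to know which general rules the network is able to express. A loss of accuracy on larger examples may come from training, or from information that the architecture cannot access.

Quiver mutation gives a concrete case. He et al. (2025) trained a four-layer graph neural network (GNN) to predict the mutation type of a quiver. By probing it, they recovered Vatne's description of type $D$ and found a description of type $\tilde D$. They also observed that its accuracy falls from $99.6\%$ on 12 vertices to $89.1\%$ on 20 vertices. They suggested that a network of fixed depth misses large substructures, such as long cycles.

We ask what the best possible accuracy is, as a function of depth and size. There is a difficulty even at small scales. The known descriptions of mutation classes are stated in terms of triangles and other cycles, and message passing cannot in general count triangles (Chen et al., 2020). We find that it can overcome this in all cases but one. In that case, the cycle it misses is typically short, and has length three about half of the time.

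Our contributions are the following. (1) We prove that a constant number of layers determines the family of every quiver of type $A$, $D$, $\tilde A$ or $\tilde D$, except that it may confuse $\tilde A$ with Type IV of type $D$ (Theorem 5.1). (2) We show that the depth needed to make no errors lies between $n/4$ and $2n$ (Theorem 5.2). (3) Our main result gives the limiting optimal accuracy on random quivers at every depth beyond a constant, with a transition from $15/16$ to $1$ at depth $(\log n)^{1/3}$ (Theorem 6.1).

## 2 Background and Related Work

### 2.1 Mutation-Finite Quivers

The mutation classes of types $A$, $D$ and $\tilde A$ were described by Buan and Vatne (2008), Vatne (2010) and Bastian (2011). Type $\tilde D$ was described by Henrich (2011) and independently by He et al. (2025). Buan and Torkildsen (2009) and Bastian et al. (2011) enumerated types $D$ and $\tilde A$ using cyclic arrangements of binary trees, and we use their bijections.

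All four families come from triangulated surfaces (Fomin et al., 2008). That paper and Bucher and Yakimov (2016) study the recovery of a surface from its quivers. These works have access to the whole quiver, whereas a GNN receives only a multiset of unrolled neighborhoods.

### 2.2 Message Passing and Its Limits

Work on learning mutation type has been experimental (Bao et al., 2020; He et al., 2025; Howard et al., 2026), and we know of no earlier depth bounds for this task. For general graphs, Krebs and Verbitsky (2015) and Loukas (2020) prove worst-case lower bounds on depth. Yehudai et al. (2021) relate size generalization to local patterns. Adam-Day et al. (2024) and Pluska and Malhotra (2025) study limits of GNNs and of color frequencies on random graphs.

Limiting frequencies do not answer our question, because sum pooling retains exact counts and can respond to a single vertex. We therefore compare entire multisets of colors in total variation. The idea of rewiring edges with identical neighborhoods is familiar from shotgun assembly (Mossel and Ross, 2019) and from counting graphs with prescribed neighborhoods (Bordenave and Caputo, 2015).

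## 3 Preliminaries

### 3.1 Quivers and Quiver Mutation

A *quiver* is a directed multigraph without loops or 2-cycles, considered up to isomorphism. *Mutation* at $j$ adds an arrow $i\to k$ for each path $i\to j\to k$, reverses the arrows at $j$, and cancels 2-cycles. A quiver has type $A_n$, $D_n$, $\tilde A_{n-1}$ or $\tilde D_{n-1}$ if it can be mutated to an acyclic orientation of that diagram. Each of these diagrams has $n$ vertices. We assume $n\ge10$ throughout, so these are all the connected finite and affine types.

**The machine learning task.** Choose one of the four families with probability $1/4$, and then a uniformly random $n$-vertex quiver in that family. Predict the family. As in He et al. (2025), the mutation classes of type $\tilde A_{n-1}$ share one label.

A vertex is a *leaf* if it has degree one, *thin* if its in-degree and out-degree are both one, and *high* if it has degree at least three.

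### 3.2 Graph Neural Networks

Give every vertex the same color $\chi_0$. Let $\chi_{L+1}(v)$ record $\chi_L(v)$ and the two multisets of $\chi_L$-colors of its in-neighbors and out-neighbors, together with arrow multiplicities.

**Definition 3.1.** The *$L$-profile* of a quiver is the multiset of its colors $\chi_L(v)$. A *depth-$L$ classifier* is any function of the $L$-profile. We write $\operatorname{acc}(n,L)$ for the best accuracy of such a classifier on the task above.

Every $L$-layer message-passing network with constant initial features and a final pooling step is a depth-$L$ classifier. This includes the DirGINE of He et al. Conversely, for fixed $n$, sufficiently wide networks with a multilayer readout realize all such classifiers (Xu et al., 2019; Morris et al., 2019).

### 3.3 Blocks

We use the following variant of the blocks of Fomin et al. (2008).

| Block | Quiver | Outlets |
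|---|---|---|
| Ear | one vertex | that vertex |
| Arrow | one arrow | both vertices |
| Triangle | oriented 3-cycle | all vertices |
| Fork | $c$ joined to two leaves, in any orientation | $c$ |
| Kite | $c\to a\to c'$, $\ c\to b\to c'$, $\ c'\to c$ | $c,c'$ |
| Square | $c\to a\to c'\to b\to c$ | $c,c'$ |

The last three blocks are *special*. In a Kite, $c$ is the *entry*, $c'$ is the *exit*, and $a,b$ are the *twins*.

**Definition 3.2.** A *block quiver* is a connected quiver formed by identifying each outlet with exactly one outlet of another block, so that no two vertices are joined by more than one arrow. It is *plain* if it has no special block. Its *block graph* has a node for each block and an edge for each identified pair. We set
$$h(Q)=(\text{cycle rank of the block graph})+(\text{number of special blocks}).$$

In this language, the known classifications give the following.

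**Theorem 3.3** (Buan and Vatne; Vatne; Bastian; Henrich; He et al.).

1. *The quivers of type $A$ are the plain quivers with $h=0$.*
2. *Type $D$ consists of Types I–IV. In Types I, II and III, the block graph is a tree with exactly one special block, respectively a Fork, Kite or Square.*
3. *The plain quivers with $h=1$ are those of Type IV and those of type $\tilde A$ without a double arrow. The cycle of blocks gives a* central cycle *of length at least three, which is oriented exactly in Type IV. The tail of a double arrow in type $\tilde A$ has at most two in-neighbors.*
4. *A quiver of type $\tilde D$ is a block quiver with $h=2$, or consists of a type $A$ quiver attached at $c$ to one of the following.*
   - *Type V′: the paths $b\to c\to a$, $\ a\to d\to b$ and $a\to d'\to b$.*
   - *Type Vb′: a double arrow from $a$ to $b$, with paths $b\to x\to a$ for $x=c,d,d'$.*
   - *Type VI′: a 4-cycle whose vertices are all adjacent to $c$.*

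The *unfolding* of a block quiver is obtained by gluing blocks along the universal cover of its block graph. A vertex and its lifts have the same colors.

## 4 Methods

### 4.1 Reading Blocks from Colors

A color does not say directly how the arrows at a vertex are divided between its two blocks. Once one block is known, however, the other can be found by subtraction. Call blocks in two quivers *$r$-matched* if an isomorphism between them preserves outlets and $\chi_r$.

**Lemma 4.1.** *Let $v,v'$ be corresponding outlets of $r$-matched blocks, where $r\ge4$. Then the other blocks at $v$ and $v'$ are $(r-2)$-matched, with $v$ corresponding to $v'$. If both quivers are plain, they are $(r-1)$-matched, and $r\ge1$ suffices.*

*Proof.* Let $C$ be the other block at $v$. Subtracting the known block from the multisets in $\chi_r(v)$ gives the $\chi_{r-1}$-colors of the in-neighbors and out-neighbors of $v$ in $C$. In a plain quiver this determines $C$ and its colors.

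In general, zero, one or three remaining arrows indicate an Ear, Arrow or Kite, and two arrows to leaves indicate a Fork. Otherwise $C$ is a Triangle or Square containing $y\to v\to x$. It is a Triangle exactly when either $x$ or $y$ is high, or $x$ and its successor are thin and the next vertex is high. This is determined by $\chi_3(x)$ and $\chi_1(y)$. In a Square, $\chi_{r-1}(x)$ determines the $\chi_{r-2}$-color of the fourth vertex. ∎

Iterating, one $r$-matched pair of blocks gives an isomorphism of the unfoldings out to block distance $(r-4)/2$. For plain quivers the isomorphism extends to distance $r$.

### 4.2 Counting Triangles

Call an arrow $u\to v$ *sure* if $u$ has in-degree two or $v$ has out-degree two. For a sure arrow $\alpha$, let $j(\alpha)$ be the number of its endpoints that meet no other sure arrow, and put
$$\tau(\alpha)=\frac1{3-j(\alpha)}.$$
Put $\tau=0$ on other arrows. This weight is determined by the $\chi_2$-colors of the endpoints.

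Let $t(B)$ be $1$ for a Triangle or Kite, $-1$ for a Fork, and $0$ for other blocks. The cycle rank of $Q$ is that of its block graph plus those of its blocks. Hence
$$h(Q)=1-n+\#\{\text{arrows}\}-\sum_B t(B).\tag{1}$$

**Lemma 4.2.** *If no special block is within distance two of $B$ in the block graph, then $\sum_{\alpha\in B}\tau(\alpha)=t(B)$.*

*Proof.* A nonspecial block supplies at most one incoming and one outgoing arrow at each outlet, and only a Triangle supplies both. Thus every sure arrow meeting $B$ lies in a Triangle. This settles the cases of an Ear and an Arrow.

A Triangle has a high vertex, so it has $s\ge1$ sure arrows. At a vertex shared by two Triangles, all four arrows are sure. It follows that $j=3-s$ on each sure arrow of $B$, so their weights sum to one. ∎

In particular, three layers compute $h$ on plain quivers.

## 5 Classifying Every Quiver

Formula (1) can still be evaluated when special blocks are present.

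**Theorem 5.1.** *There is an absolute constant $L_0$ with the following property. If two quivers from different families among $A,D,\tilde A,\tilde D$ have the same $L_0$-profile, then one has type $\tilde A$ and the other is of Type IV in type $D$.*

The proof, in Appendix A, finds near each special block a vertex whose color determines one of its blocks. Lemma 4.1 then supplies the corrections to Lemma 4.2. The resulting rule does not depend on $n$.

The remaining distinction requires much greater depth.

**Theorem 5.2.** *If $L\le n/4$, then $\operatorname{acc}(n,L)<1$. If $L\ge2n$, then $\operatorname{acc}(n,L)=1$.*

For example, every four-layer network makes an error at each size $n\ge16$. The proof is in Appendix B.

## 6 Classifying Random Quivers

Let $\mathbf B_t$ be standard Brownian motion in $\mathbb R^4$, started at the origin, and set
$$W=\int_0^1(1-t)\,|\mathbf B_t|^2\,dt.$$

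**Theorem 6.1.** *Suppose $L=L(n)\ge L_0$ and $L^3/\log_2n\to\lambda\in[0,\infty]$. Then*
$$\lim_{n\to\infty}\operatorname{acc}(n,L)=1-\frac14\sum_{k\ge3}2^{-k}\,\mathbb P(\lambda W<2k).$$
*In particular, the limit is $15/16$ for $\lambda=0$ and $1$ for $\lambda=\infty$.*

The proof, in Appendix C, also shows that shallow networks are asymptotically no better than guessing on the difficult pair.

**Corollary 6.2.** *If $L=o((\log n)^{1/3})$, the $L$-profiles of a uniform Type IV quiver and a uniform type $\tilde A$ quiver have total variation distance tending to zero.*

Informally, the formula arises as follows. A large random type $D$ quiver has a central cycle of length $k\ge3$ with probability about $2^{-k}$. About $L^2$ vertices lie within distance $L$ of this cycle. Message passing unrolls the cycle and sees these vertices repeatedly, as a periodic pattern of size
$$V\approx \frac{L^3W}{4k}.$$
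A random type $\tilde A$ quiver contains roughly $n4^{-V}$ accidental copies of the same pattern. When this number is small, the pattern reveals the cycle. When it is large, the cycle can be spliced into an accidental copy without changing any color.

Most of the proof goes into showing that, in the second case, no other statistic of the profile reveals the change.

## 7 Conclusion

For the infinite families of finite and affine type, message passing of bounded depth has exactly one obstruction: it cannot decide whether a central cycle is oriented. Removing the obstruction takes linear depth in the worst case. For random quivers it disappears on the scale $(\log n)^{1/3}$.

These results concern what networks can express, and make no claim about what training finds. They do not predict the particular accuracies reported by He et al., whose larger test sets include type $E$ and are sampled at bounded mutation depth. We have not optimized $L_0$, and we leave open whether four layers already attain the limit $15/16$.

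## Appendix A. Proof of Theorem 5.1

### A.1 The exceptional types

Double arrows are visible to $\chi_1$, and the number of in-neighbors of the tail separates Type Vb′ from type $\tilde A$.

Type VI′ has a vertex of degree at least five with four high neighbors. In a block quiver, a vertex of degree at least five is a Kite outlet and has at most three high neighbors.

In Type V′, the vertex $a$ has exactly one in-neighbor, which is high, and exactly two out-neighbors, which are thin. The $\chi_2$-color of the in-neighbor differs from that of the successor of either out-neighbor, since $c$ has a high in-neighbor and $b$ does not. No block quiver has such a vertex. Its incoming arrow would lie in a Triangle or Kite, making the in-neighbor one of those successors.

We may therefore assume that all quivers in this appendix are block quivers with $h\le2$. The *dual* of a statement is obtained by reversing all arrows.

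### A.2 Anchors

A vertex $v$ is an *anchor* if it satisfies one of the following conditions or its dual.

- **(a)** It is adjacent to two leaves.
- **(b)** It does not satisfy (a), and has in-degree at least three.
- **(c)** Its in-degree and out-degree are two. Both in-neighbors are thin, with predecessors of out-degree at least two. Some out-neighbor is high. Some out-neighbor $d$ has out-degree at most one and, if thin, has a successor of out-degree at most one.
- **(d)** No anchor of kinds (a)–(c) is within distance four. It has out-degree two, and a thin in-neighbor $b$ whose predecessor differs in $\chi_3$-color from both out-neighbors of $v$.

Being an anchor is determined by $\chi_{r_0}(v)$ for an absolute constant $r_0$.

**Lemma A.1.** *If $v$ is an anchor and $\chi_r(v')=\chi_r(v)$ with $r\ge r_0$, then some block at $v$ is $(r-2)$-matched to a block at $v'$, with $v$ corresponding to $v'$. Every special block is within distance twelve of an anchor.*

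*Proof.* **Kinds (a)–(c).** Since $n\ge10$, condition (a) holds exactly at Fork outlets, and the two leaves identify the Fork.

Under (b), $v$ is a Kite exit. Twins have equal colors. If the in-degree is three, their color is the majority color among the in-neighbors. If it is four, every in-neighbor is a twin. In both cases the twins determine the color of the entry.

Under (c), $v$ is not a Fork outlet. The arrow $v\to d$ is not in a Triangle or Square, since then $d$, or the successor of a thin $d$, would be the predecessor of an in-neighbor of $v$. Hence the blocks at $v$ are a Kite and an Arrow. Since an out-neighbor is high, the in-neighbors are the twins.

**Every Kite outlet is within distance four of an anchor of kinds (a)–(c).** Suppose a Kite exit is not such an anchor. By (a) and (b), its other block is an Ear or an outgoing Arrow. In the latter case, failure of (c) gives a path of one or two Arrows to a vertex of out-degree at least two. That vertex is a Fork outlet or a Kite entry. The dual statement holds at entries.

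Start at a Kite and follow these paths. If no outlet reached is an anchor of kinds (a)–(c), the whole quiver consists of Kites and these paths. Since $h\le2$, there are at most two Kites and at most one path, so $n\le9$. Thus an anchor is reached, on the original Kite or on the only other special block, at distance at most four.

**Kind (d).** By the preceding step, $v$ is not a Fork or Kite outlet. Both its blocks supply an outgoing arrow, so $b\to v$ lies in a Triangle or Square. The color condition excludes a Triangle. The same argument applies to an in-neighbor of $v'$ with the color of $b$. The two Squares agree in color at $v$, at $b$ and at the predecessor of $b$. The fourth vertex is thin, so its color is determined by those of its neighbors.

**Every Square is near an anchor.** Suppose no anchor is within distance twelve of a Square $S$. Then no Fork or Kite outlet is within distance eight. Let $c\to a\to c'\to b\to c$ be any Square with a high outlet $c$ within distance three of $S$. Up to duality, the other block $C$ at $c$ contains an arrow $c\to x$.

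Since (d) fails, $\chi_3(c')$ equals $\chi_3(a)$ or $\chi_3(x)$. The first is impossible, because $c'$ has a thin in-neighbor and $a$ does not. Therefore $x$ has a thin in-neighbor $a_1$, and a thin out-neighbor $b_1$ whose successor is high. As $a_1\ne c$, the vertex $x$ is high. So $C$ is an Arrow or Triangle, and $a_1\to x$ lies in the other block $C_1$ at $x$.

If $C$ is a Triangle $c\to x\to y\to c$, the dual argument shows that $y$ is high, so $b_1\ne y$. In either case, then, $x\to b_1$ lies in $C_1$. The successor of $b_1$ is not the thin vertex $a_1$, so $C_1$ is a Square. Together with the dual argument, this shows that every vertex of $C$ lies on a Square.

There are at most two Squares. Hence the vertices of $S$ and of at most one adjacent Square are closed under adjacency. This gives $n\le8$, a contradiction. ∎

### A.3 Summing the corrections

Let $g(B)$ be either the indicator that $B$ is special, or the correction $t(B)-\sum_{\alpha\in B}\tau(\alpha)$. By Lemmas 4.2 and A.1, $g$ vanishes unless $B$ is within an absolute distance $R$ of an anchor.

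Let $M(B)$ count the anchors within distance $R$ of a lift of $B$ in the unfolding. For an anchor $v$ with lift $\tilde v$, put
$$f(v)=\sum_{\tilde B:\ \operatorname{dist}(\tilde B,\tilde v)\le R}\frac{g(B)}{M(B)}.$$
Put $f=0$ at other vertices. Counting pairs $(\tilde v,\tilde B)$ modulo deck transformations gives $\sum_v f(v)=\sum_Bg(B)$.

The value $f(v)$ depends only on a bounded neighborhood in the unfolding, together with its blocks. By Lemmas A.1 and 4.1, it is determined by $\chi_{L_0}(v)$ for an absolute $L_0$. Hence the $L_0$-profile determines the number of special blocks and, by (1), determines $h$. Theorem 3.3 finishes the proof. ∎

## Appendix B. Proof of Theorem 5.2

**Lower bound.** We may assume $L\ge2$. Take an oriented cycle $v_0\to\cdots\to v_{2L-1}\to v_0$. Add the paths $v_0\to u_0\to v_{2L-1}$ and $u_0\to\cdots\to u_{n-2L-1}$. This quiver is of Type IV.

Since $n\ge4L$, all vertices within distance $L-2$ of $u_{L-1},u_L,v_{L-1},v_L$ are thin. These four vertices therefore have the same $\chi_{L-1}$-color. Replace $u_{L-1}\to u_L$ and $v_{L-1}\to v_L$ by $u_{L-1}\to v_L$ and $v_{L-1}\to u_L$. By induction on $j\le L$, no color $\chi_j$ changes. The new central cycle
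$$u_0\to\cdots\to u_{L-1}\to v_L\to\cdots\to v_{2L-1}\leftarrow u_0$$
is not oriented, so the new quiver has type $\tilde A$.

**Upper bound.** Suppose $Q,Q'$ belong to different families and have the same $2n$-profile. The color partition of their disjoint union stabilizes within $2n$ rounds, so equal $\chi_{2n}$-colors remain equal at every depth. By Theorem 5.1, we may take $Q$ of Type IV and $Q'$ of type $\tilde A$. Both are plain, since double arrows are visible.

Not all vertices of $Q'$ are thin, so $Q$ is not just a cycle. It therefore has an Ear, at a vertex $s$. If $s$ is a leaf or meets a sure arrow, any vertex of its color also carries an Ear. Otherwise $s$ lies in a Triangle whose opposite arrow has $\tau=1$. An arrow of $Q'$ with the same endpoint colors is then the only sure arrow of its Triangle, so the third vertex of that Triangle is also thin.

In either case, two blocks are matched at every depth. By Lemma 4.1 the unfoldings are isomorphic. Each has a unique doubly infinite path of blocks, which determines whether the central cycle is oriented. This is a contradiction. ∎

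## Appendix C. Proof of Theorem 6.1

Until Section C.5, put $r=L+1$ and assume that $r\to\infty$ and $r^3=O(\log n)$. Fix $0<\varepsilon<1$.

### C.1 Dual graphs

The block graph of a plain quiver can be given three cyclically ordered *sides* at each node. Some sides are paired into edges, and the others are empty. Ears, Arrows and Triangles have one, two and three paired sides. The edges are the vertices of the quiver, and consecutive paired sides give its arrows. We call such an object a *dual graph*, and write $|G|$ for its number of nodes.

The *ball* $\beta_r(e)$ is the plane tree formed by the nodes at depths $0,\dots,r-1$ on either side of the edge $e$ in the universal cover. It does not record whether the outward sides at depth $r-1$ are empty, and we call these sides *free*. The ball determines $\chi_L(e)$.

A binary tree is either empty or a node with two ordered child slots, each holding a binary tree. In the *random binary tree*, each slot, including the root slot, is independently empty with probability $1/2$. A tree with $j$ nodes has probability $\frac12 4^{-j}$, and the size exceeds $u$ with probability $O(u^{-1/2})$.

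A *unit* is a node with a binary tree in one child slot and the other slot left open. A *spine* is a sequence of units, each placed in the open slot of the previous one. A random unit has a uniformly chosen open slot and a random binary tree in the other. Thus a given unit with $j$ nodes has probability $4^{-j}$. With $T(x)=(1-\sqrt{1-4x})/2$, units have generating function $2T$ and spines have generating function $(1-4x)^{-1/2}$.

Closing a spine gives a dual graph with one directed cycle. We use the following facts from Buan and Torkildsen (2009) and Bastian et al. (2011, Section 3).

- Type $D_n$ quivers are in bijection with the cyclic sequences of units on $n$ nodes whose trees all lie on the left. Cycles of length $k\ge3$ are precisely the dual graphs of Type IV quivers. The total number is asymptotic to $\mathrm{Cat}(n)/2$, where $\mathrm{Cat}$ denotes the Catalan numbers.
- Type $\tilde A_{n-1}$ quivers correspond, up to reversal of the cycle, to the cyclic sequences on $n$ nodes that use both sides.

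Let $\mathcal U_n$ be the distribution on all cyclic sequences of units with $n$ nodes, each weighted by the reciprocal of its number of automorphisms. The total weight is
$$[x^n]\bigl(-\log(1-2T)\bigr)=\frac{4^n}{2n}.\tag{2}$$
Cycles of length $\ell$ have weight
$$\frac{2^\ell}{2n-\ell}\binom{2n-\ell}{n}=O(4^nn^{-3/2}),$$
uniformly in $\ell\le n$. So the cycle has length at least $n^{1/3}$ with probability $1-o(1)$.

Sequences using only one side have weight $O(4^nn^{-3/2})$. Those with a rotational or reversing symmetry are determined by a spine on at most $n/2$ nodes, and number $O(n2^n)$. Hence $\mathcal U_n$ gives a uniform type $\tilde A$ quiver, up to $o(1)$ in total variation.

### C.2 The neighborhood of the central cycle

Consider the cyclic sequence of a type $D$ quiver. Its *head of length $R$*, when it exists, is obtained by deleting a subtree with more than $n/2$ nodes, rooted at depth $R$ in one of the trees on the cycle. The head consists of the cycle, all but one of its trees, and a spine of $R$ units.

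Define a random head as follows. Choose $k\ge1$ with probability $2^{-k}$. Attach to a $k$-cycle a spine of $R$ independent random units and $k-1$ independent random binary trees. The spine is the beginning of Kesten's (1986) tree.

A given head with $j$ nodes has probability $2\cdot4^{-j}$ in this model. When $j=o(n)$, its probability in a uniform type $D_n$ quiver is
$$(1+o(1))\frac{\mathrm{Cat}(n-j)}{\mathrm{Cat}(n)/2}=(2+o(1))\,4^{-j}.$$
Take $R=3r$. The tail bound for random binary trees shows that the model head has more than $r^{5/2}$ nodes with probability $O(r^{-1/4})$. So the two laws are within $o(1)$ in total variation.

Let $e$ be the cycle edge entering the node that carries the spine, and set $V_r=|\beta_r(e)|$.

**Lemma C.1.** *Conditionally on a fixed cycle length $k$, the ratio $V_r/r^3$ converges in distribution to $W/(4k)$.*

*Proof.* In the tree containing the spine, let $Y_j$ count the slots at depth $j$ that are not on the spine. Then
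$$Y_0=0,\qquad Y_{j+1}=1+\sum_{i=1}^{Y_j}\xi_{j,i},$$
where the $\xi_{j,i}$ are independent and uniform on $\{0,2\}$. There are $(1+Y_{j+1})/2$ nodes at depth $j$.

This is a critical branching process with offspring variance one and one immigrant per generation. By Wei and Winnicki (1989), $Y_{\lfloor rt\rfloor}/r$ converges weakly, as a process, to the solution of $dZ=dt+\sqrt Z\,dB$ with $Z_0=0$. The process $4Z$ is a squared Bessel process of dimension four, so $Z$ has the law of $|\mathbf B|^2/4$.

The tree is repeated at every $k$th node of the lifted cycle, in both directions. A node at depth $j<r$ therefore occurs $2(r-j)/k+O(1)$ times in the ball. The cycle and the other trees contribute $O(r)$ nodes in probability. Thus $V_r/r^3$ converges in distribution to
$$\frac2k\int_0^1(1-t)\frac{|\mathbf B_t|^2}{8}\,dt=\frac W{4k}.\qquad∎$$

### C.3 Large patterns are detected

Put $\rho=\lfloor r-2\sqrt r\rfloor$. Call a Type IV head of length $3r$ *visible* if it has at most $r^{5/2}$ nodes, its quiver has a leaf within distance $\sqrt r$ of $e$, and
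$$V_{\rho-1}\ge(1+\varepsilon)\log_4n.$$
The leaf condition holds with probability $1-o(1)$. Indeed, each unit independently carries a two-node tree with probability $1/16$, and such a tree supplies a leaf.

**Lemma C.2.** *Some test of the $L$-profile accepts every quiver with a visible head, and accepts a uniform type $\tilde A$ quiver with probability $o(1)$.*

*Proof.* For each visible head choose such a leaf. Its $\chi_L$-color is determined by the head. Accept a quiver if it contains one of these colors. By the plain case of Lemma 4.1, started at the Ear of the leaf, an accepted plain quiver has an edge whose $\rho$-ball equals the ball $\beta=\beta_\rho(e)$ of some visible head.

Fix $\beta$, and let $z\le2^{\rho+1}$ be its number of free sides. In a dual graph whose cycle is longer than $2\rho$, a copy of $\beta$ is embedded. There are two ways to complete it. Either a spine joins two free sides, or one free side leads through a spine to a node whose other two sides are joined by a second spine. The generating functions are $(1-4x)^{-1/2}$ and $x/(1-4x)$, and both have $j$th coefficient at most $4^j$.

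The remaining free sides receive binary trees, and $\sum_{\text{trees}}4^{-\text{size}}=2$. The number of completions with $n$ nodes is therefore
$$O\bigl(z^2\,2^z\,4^{n-V_\rho}\bigr)=O\bigl(z^2\,4^{n-V_{\rho-1}}\bigr),$$
where we used $z=2(V_\rho-V_{\rho-1})$. By (2), their probability under $\mathcal U_n$ is at most $n^{-\varepsilon+o(1)}$.

Each visible head has model probability at least $4^{-r^{5/2}}$, so there are at most $4^{r^{5/2}}=n^{o(1)}$ of them. A union bound finishes the proof. ∎

### C.4 Small patterns are hidden

Now let $H$ be the head of length $r$, and let $F$ be the top $2r$ levels of the deleted subtree. Both are determined by the head of length $3r$, and $H$ determines $V_r$. The tree $F$ has nodes at depth $2r-1$. We call their child slots its *bottom slots*.

**Lemma C.3.** *Suppose that $k\ge3$, that $|H|+|F|\le r^{5/2}$, and that $V_r\le(1-\varepsilon)\log_4n$. Conditionally on $(H,F)$, the $L$-profile of a uniform type $D_n$ quiver is within $o(1)$ in total variation of that of a uniform type $\tilde A_{n-1}$ quiver. The bound is uniform in $(H,F)$.*

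*Proof.* Conditionally on $(H,F)$, the deleted subtree is uniform among binary trees with $n-|H|$ nodes and top levels $F$. We cut both random graphs into pieces and compare the numbers of pieces of each shape.

**Step 1: Pieces.** In a dual graph with one directed cycle, each node has one parent and two child slots. Call a node a *marker* if the top $2r$ levels of its unrolled tree of descendants equal $F$.

A *piece* $p$ is a finite binary tree with $d_p$ of its empty slots designated as *ports*. We require that, after $F$ is placed in each port, the root is the unique marker among the nodes of $p$. Cutting above all markers decomposes into pieces any tree with top levels $F$, and any unicyclic graph with a marker on its cycle.

Conversely, fill every port with the root of a piece in any manner. By induction on $j\le2r$, the top $j$ levels below every root agree with $F$. Thus the markers are exactly the roots, and the top $2r$ levels below any node depend only on its own piece. Likewise, the top $2r$ levels below a node of $H$ depend only on $H$ and $F$.

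The ball of the edge above a node is contained in the top $2r$ levels below its unique $r$th ancestor. Assign the ball to that ancestor. The multiset of all balls is then a sum of contributions $\Psi(p)$ from the pieces, together with a contribution $\Psi(H)$ if $H$ is present. For a vector $N=(N_p)$ of piece counts, write $\Psi(N)=\sum_pN_p\Psi(p)$.

**Step 2: The law of a piece.** Let $q$ be the probability that the random binary tree has top levels $F$. Then $4^{-|F|}\le q\le1/2$, so $q=n^{-o(1)}$. Conditionally on this event, the root piece $X$ equals $p$ with probability
$$w(p)=4^{-|p|}(2q)^{d_p-1}.\tag{3}$$

To bound $|X|$, reveal the tree $2r$ levels at a time, below one open slot at each step. A step opens at most $b=4^r$ new slots, with mean one. After the first step, open no slots whenever the revealed levels equal $F$. This lowers the mean to at most $1-q$ and still reveals all of $X$.

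If more than $j$ further steps are needed, the first $j$ of them open more than $j-b$ slots. For $j\ge2b/q$, Hoeffding's inequality bounds this probability by $\exp(-jq^2/(2b^2))$. Each step reveals fewer than $b$ nodes, so
$$\mathbb P(|X|>u)=O(e^{-u/K}),\qquad K=n^{o(1)}.\tag{4}$$

Put $a=\mathbb E|X|$ and $s=\mathbb E[d_X(d_X-1)]$. Both are at most $n^{o(1)}$, and $a\ge1$. The tree obtained by placing copies of $F$ in two bottom slots of $F$ has two incomparable markers, so one of its pieces has at least two ports. By (3), the weights of its pieces have product at least $4^{-3|F|}$. Each weight is at most one, so $s\ge n^{-o(1)}$.

**Step 3: Removing the short cycle.** Form a finite tree $P$ by joining a free side of a copy of $\beta_r(e)$ to a bottom slot of $F$. Leave all other free sides and slots empty. Place $P$ in the open slot of $H$, and call the result $G_0$. The central edge $e'$ of the copy has the same ball as $e$.

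Write $e=\{x,y\}$ and $e'=\{x',y'\}$ as pairs of corresponding sides. Replace them by $\{x,y'\}$ and $\{x',y\}$, obtaining $G_1$. By induction on $j\le r$, the top $j$ levels seen through every side are unchanged. Hence $G_0$ and $G_1$ have the same multiset of balls.

Since $e$ lies on the cycle and $e'$ is a bridge, $G_1$ is connected and unicyclic. Its cycle runs from $H$ through the root of $P$ down to $e'$. Direct it this way. The root of $P$ is still a marker, so $G_1$ decomposes into pieces.

Let $N^0$ and $N^1$ be the piece counts of $P$ and $G_1$, and set $\Delta=N^1-N^0$. Then
$$\Psi(\Delta)=\Psi(H),\qquad \sum_p\Delta_p|p|=|H|,\qquad \sum_p\Delta_p(d_p-1)=1.\tag{5}$$
In particular, any tree with counts $N$ attached to $H$ gives the same multiset of balls as any unicyclic graph with counts $N+\Delta$.

For large $n$ we have $|G_1|=|H|+|F|+V_r\le(1-\varepsilon/2)\log_4n$. Hence $\sum_p|\Delta_p|=O(\log n)$. Multiplying (3) over the pieces of $P$, or over those of $G_1$, also gives
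$$w(p)\ge n^{-1+\varepsilon/2}\qquad\text{whenever }\Delta_p\ne0.\tag{6}$$

**Step 4: The two laws of piece counts.** Write $m=\sum_pN_p$. By the cycle lemma, the counts of the deleted subtree have law
$$\mu(N)\propto\frac{(m-1)!}{\prod_pN_p!},$$
supported on the vectors with $\sum N_p(d_p-1)=-1$ and $\sum N_p|p|=n-|H|$. The normalizing sum is at least $\mathrm{Cat}(n-|H|-|F|)=4^nn^{-3/2-o(1)}$.

Under $\mathcal U_n$, the probability of having a marker on the cycle and piece counts $N$ is
$$\nu(N)=\frac{2n}{4^n}\,\frac{m!\,\kappa(N)}{\prod_pN_p!},$$
for vectors with $\sum N_p(d_p-1)=0$ and $\sum N_p|p|=n$. Here $\kappa(N)$ is the fraction of the $m!$ bijections from labelled pieces to their ports that give a connected graph.

The total mass of $\nu$ is $1-o(1)$. Indeed, a run of $2r$ independent units begins with a marker with probability at least $q$. By (2), the probability of a cycle of length $\ell$ without a marker is at most $2n(1-q)^{\lfloor\ell/2r\rfloor}$. The sum of these bounds over $n^{1/3}\le\ell\le n$ tends to zero.

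Call $N$ *typical* if all its pieces have at most $n^{1/10}$ nodes, and the quantities
$$m,\qquad \sum_pN_pd_p(d_p-1),\qquad N_p\ \ (\Delta_p\neq0)$$
are within factors $1\pm n^{-\varepsilon/20}$ of $n/a$, $ns/a$ and $nw(p)/a$, respectively.

By (3), both $\mu(N)$ and $\nu(N)$ are at most $n^2$ times the probability that $m$ independent copies of $X$ have counts $N$. For each $m\le n$, the following hold for such a sample with failure probability smaller than every power of $n$.

- By (4), no piece has more than $n^{1/10}$ nodes.
- By Hoeffding's inequality after this truncation, the total size and $\sum d(d-1)$ are within $n^{3/4}$ of $ma$ and $ms$. A total size of $n$ or $n-|H|$ then forces $m=(1+O(n^{-1/4}))\,n/a$.
- For such $m$, the counts $N_p$ with $\Delta_p\ne0$ have mean at least $n^{\varepsilon/2-o(1)}$ by (6). Chernoff's inequality gives the required estimates for them.

Summing over $m$, atypical vectors have mass $o(1)$ under both $\mu$ and $\nu$.

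**Step 5: Connectivity.** We estimate $\kappa$ by a birthday calculation, as for random mappings with prescribed in-degrees (cf. Hansen and Jaworski, 2008). Label the pieces $1,\dots,m$, and put
$$\theta=\frac{\sum_i d_i(d_i-1)}{m(m-1)}.$$
For typical vectors, $m=n^{1-o(1)}$ and $\theta\sim sa/n=n^{-1+o(1)}$.

Some piece has no port, so a cycle passes through a set $I$ of $j<m$ pieces. The number of connected gluings with this set on the cycle is
$$(j-1)!\,\prod_{i\in I}d_i\ \cdot\ (m-j-1)!\sum_{i\in I}(d_i-1).$$
The first factor forms the cycle. The second counts forests on its unused ports, by the cycle lemma.

Now draw ports without replacement, and let $J$ be the number drawn before some piece first repeats. Dividing the last expression by $m!$ and summing over $|I|=j$ gives $\mathbb P(J=j)/j$. Thus $\kappa=\mathbb E[1/J]$.

Among $\lfloor u/\sqrt\theta\rfloor$ draws, count the pairs that belong to the same piece. For fixed $i$, any $i$ disjoint pairs all have this property with probability $(1+o(1))\theta^i$. Overlapping pairs contribute $o(1)$ to each factorial moment, because $\max d_i/(m\sqrt\theta)\to0$. The count is therefore asymptotically Poisson with mean $u^2/2$, and
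$$\mathbb P(J\sqrt\theta>u)\to e^{-u^2/2}.$$
The union bound $\mathbb P(J<j)\le j^2\theta/2$ makes $1/(J\sqrt\theta)$ uniformly integrable. Hence
$$\kappa\sim\sqrt{\pi\theta/2}\sim\sqrt{\pi sa/(2n)}.\tag{7}$$
The same estimate holds for a typical vector shifted by $\Delta$, whenever $\kappa$ is defined for it.

**Step 6: Comparison.** Let $\mathcal S$ be the set of $N$ in the support of $\mu$ for which $N$ or $N+\Delta$ is typical. By (5), (6) and Step 4, we have $\mu(\mathcal S)\to1$ and $\nu(\mathcal S+\Delta)\to1$. On $\mathcal S$,
$$\frac{\nu(N+\Delta)}{\mu(N)}\propto\frac{(m+\sum_p\Delta_p)!}{(m-1)!}\ \prod_p\frac{N_p!}{(N_p+\Delta_p)!}\ \cdot\kappa(N+\Delta).$$
The factorial quotients consist of $O(\log n)$ factors. Each is within a factor $1+O(n^{-\varepsilon/20})$ of a value independent of $N$. Together with (7), this shows that the ratio is constant on $\mathcal S$ up to a factor $1+o(1)$. Since both masses tend to one, the constant is $1+o(1)$.

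We can therefore couple the two graphs so that their piece counts differ by exactly $\Delta$ with probability $1-o(1)$. By (5), their multisets of balls then agree, and hence so do their profiles. All estimates depended on $(H,F)$ only through the stated bounds. ∎

### C.5 The optimal accuracy

First suppose $L\to\infty$ and $\lambda<\infty$. Set
$$p_\pm=\sum_{k\ge3}2^{-k}\,\mathbb P\bigl(\lambda W<2k(1\pm\varepsilon)\bigr).$$
The variable $W$ is positive and has no atoms, being a nonzero positive quadratic form in a Gaussian process.

By Section C.2, a fraction $p_-+o(1)$ of type $D$ quivers satisfy the hypotheses of Lemma C.3. Suppose a classifier is correct on a fraction $\alpha$ of type $\tilde A$. It then answers $\tilde A$ on at least a fraction $\alpha p_--o(1)$ of type $D$. Its error probability is at least
$$\tfrac14(1-\alpha+\alpha p_-)-o(1)\ \ge\ \tfrac14p_--o(1).$$

Conversely, apply Theorem 5.1, and use Lemma C.2 in the one undecided case. Apart from an event of probability $o(1)$, this classifier errs only on Type IV quivers without a visible head. By Lemma C.1, applied at radius $\rho-1\sim r$, its error probability is at most $p_+/4+o(1)$. Letting $\varepsilon\to0$ proves the formula.

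The remaining cases follow because $\operatorname{acc}(n,L)$ is nondecreasing in $L$. If $\lambda=\infty$, compare with arbitrarily large finite values of $\lambda$. If $\lambda=0$, enlarge $L$ to a sequence tending to infinity that is still $o((\log n)^{1/3})$, which gives the upper bound $15/16$. Theorem 5.1 gives the matching lower bound, since Type IV has limiting proportion $\sum_{k\ge3}2^{-k}=1/4$ in type $D$. This proves Theorem 6.1.

For the same enlarged sequence, almost every Type IV quiver satisfies the hypotheses of Lemma C.3. Averaging over $(H,F)$ proves Corollary 6.2. ∎
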